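# Band-Limited Commands Can Destabilize Projection-Free Model Reference Adaptive Control at Arbitrarily Small Time Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instability of model reference adaptive control under unmodeled dynamics is usually attributed to high-frequency commands, disturbances, or high gains. We show that none of these is needed. We consider single-input linear uncertain systems with integral command following and a gradient update law without projection or leakage. The law is driven either by the standard system error or by the frequency-limited system error of Yucelen, De La Torre, and Johnson, with a filter gain above a design-dependent threshold. For every nominal design with plant order at least two, we construct one band-limited command of arbitrarily small amplitude with the following property: for every sufficiently small positive input delay, the weight estimate is unbounded for *every* learning rate and *every* initial condition. For second-order plants, the bandwidth of the command can be arbitrarily small. The drift is a geometric phase produced by a slow beat between two tones. The restriction on the order is sharp. For first-order plants, we prove a positive time-delay margin, uniform over bounded sets of initial conditions and over all commands of given amplitude and bandwidth, without any excitation assumption.

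## 1. Introduction

Model reference adaptive controllers are attractive because they need no bound on the system uncertainty. Their weakness is unmodeled dynamics. Rohrs *et al.* [2] destabilized the gradient update law with sinusoidal commands at frequencies where the phase lag is large, and with sinusoidal disturbances. Further mechanisms, involving high gains and fast adaptation, are analyzed in [3].

Two remedies followed; see the survey [7]. The first modifies the update law. In particular, the authors in [8, 9] obtain boundedness and time-delay margins with a projection operator, which requires a bound on the unknown weights. The second keeps the update law and restricts the signals. Averaging theory [4–6] gives local stability when the excitation is persistent and concentrated at frequencies where the error transfer function has a positive real part. Here the admissible learning rate and modeling error depend on the particular command.

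The architecture in [1] is in the spirit of the second remedy. It feeds the high-frequency content of the system error into the reference system, so that the update law learns from the low-frequency content. It includes both the standard scheme and closed-loop reference models with a scalar feedback gain [10], and one of its aims is to avoid conservative uncertainty bounds. Its time-delay margin is computed in [1, Remark 4.3] for a scalar case in which the closed loop is linear and time-invariant.

This leaves a basic question. Suppose that there is no noise and no disturbance, and that the command has no high-frequency content at all. Does the nonlinear adaptive loop then tolerate *some* delay?

We show that the answer depends on the order of the plant. The results concern single-input plants with linear uncertainty.

- **Order two or more.** One band-limited command makes the weight estimate unbounded along every solution, for every learning rate and every small positive delay (Theorem 5.1 and Corollary 5.1). This requires a phase condition. We verify it for every standard design, for every frequency-limited design whose filter gain exceeds a threshold, and for all gains in the wing rock design of [1].
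- **Persistent excitation.** Under the same conditions, fixed sums of sinusoids that are persistently exciting drive the estimate beyond any prescribed bound.
- **Order one.** For all gains, the time-delay margin is positive, uniformly over bounded initial conditions and over commands of given amplitude and bandwidth (Theorem 6.1).

The closest earlier instability results known to us are the slow drift in [4, 6], which requires the signal-dependent positivity condition to fail, and the bursting scenarios in [11], where perturbations move the estimate while excitation is insufficient. Here the error transfer function has a positive real part on the whole spectrum of the command, and the command is the only exogenous signal.

The proof combines two familiar ideas. The first is that a suitable combination of the weights can only grow, as in drift under disturbances [3]. The second is that cyclic motion can produce a displacement proportional to an enclosed area [12, 13]. We join them in an inequality that holds along every solution with bounded weights. It needs neither slow adaptation nor stability of the loop with frozen weights.

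## 2. Notation

We write $j$ for the imaginary unit, $|\cdot|$ for the Euclidean norm, and $\|f\|_T$ for the norm of $f$ in $L^2(0,T)$. For a transfer function $F$, we write $F*f$ for convolution with its impulse response. For a kernel or measure $k$ on $\mathbb R$, we set $\hat k(s)=\int e^{-s\tau}k(d\tau)$ on the imaginary axis. Primes denote derivatives with respect to $s$.

A signal is *decaying* if it is bounded by a decaying exponential for $t\ge0$. Unless stated otherwise, closed-loop signals are extended by zero to $t<0$.

Commands are bounded functions on $\mathbb R$. A command is *$\Omega$-band-limited* if its distributional Fourier transform is supported in $[-\Omega,\Omega]$.

## 3. Preliminaries

Consider the uncertain system with integrator state

$$
\dot x_p=A_px_p+B_p(\Lambda v+W_p^{\rm T}x_p),\qquad \dot x_c=E_px_p-c. \tag{1}
$$

Here $x_p\in\mathbb R^{n_p}$, the signals $v$, $x_c$, and $c$ are scalar, $(A_p,B_p)$ is controllable, and $\Lambda>0$ and $W_p$ are unknown. The control $u$ reaches the plant through an unmodeled actuator,

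$$
v=\Delta*u+v_0. \tag{2}
$$

The impulse response of $\Delta$ is a real measure on $[0,\infty)$ whose total variation has a finite exponential moment. The decaying signal $v_0$ represents the initial state of the actuator. This covers delays $\Delta=e^{-hs}$ and stable proper rational actuators.

Let $n=n_p+1$, $x=[x_p^{\rm T},x_c]^{\rm T}$, and

$$
A=\begin{bmatrix}A_p&0\\E_p&0\end{bmatrix},\qquad B=\begin{bmatrix}B_p\\0\end{bmatrix},\qquad B_r=\begin{bmatrix}0\\-1\end{bmatrix}.
$$

Choose $K=[K_p,k_c]$ such that $A_r=A-BK$ is Hurwitz, and let $A_r^{\rm T}P+PA_r+R=0$ with $R=R^{\rm T}>0$. We call $(A_p,B_p,E_p,K,R)$ the *nominal design*. The reference system of [1] is

$$
\begin{aligned}
\dot x_r&=A_rx_r+B_rc+\kappa e_H,& e&=x-x_r,\\
\dot e_L&=A_re_L+\eta e_H,& e_H&=e-e_L,
\end{aligned}\tag{3}
$$

where $\kappa,\eta\ge0$. The standard scheme is the case $\kappa=0$.

The controller in [1] is $u=-Kx-\hat W^{\rm T}\sigma(x)$, with $\dot{\hat W}=\gamma\sigma(x)e^{\rm T}PB$ and, for (1), $\sigma(x)=[x_p^{\rm T},x^{\rm T}]^{\rm T}$. In terms of the total feedback gain $\theta\in\mathbb R^n$, it reads

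$$
u=-\theta^{\rm T}x,\qquad \dot\theta=\Gamma x\varepsilon,\qquad \varepsilon\triangleq B^{\rm T}Pe, \tag{4}
$$

with $\Gamma=\gamma\,{\rm diag}(2I,1)$. The estimate $\hat W$ is bounded exactly when $\theta$ is. We allow any $\Gamma=\Gamma^{\rm T}>0$ and write $\langle\theta_1,\theta_2\rangle=\theta_1^{\rm T}\Gamma^{-1}\theta_2$.

Solutions are taken on their maximal intervals of existence. By Gronwall's inequality, a solution with bounded $\theta$ exists for all $t\ge0$.

Let $r$ be the solution of $\dot r=A_rr+B_rc$ that is bounded on $\mathbb R$, and let $z=x-r$. Then

$$
\dot z=A_rz+Bw,\qquad w\triangleq\Lambda(v+\theta_*^{\rm T}x),\qquad \theta_*^{\rm T}\triangleq\Lambda^{-1}\bigl(K+[W_p^{\rm T},0]\bigr). \tag{5}
$$

Define $\Phi=(sI-A_r)^{-1}B$, $\Psi=(sI-A_r)^{-1}B_r$, $\ell=\kappa+\eta$, and

$$
G_0=B^{\rm T}P\Phi,\qquad G(s)=\frac{\eta G_0(s)+\kappa G_0(s+\ell)}{\ell}, \tag{6}
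$$

with $G=G_0$ if $\kappa=0$. Finally, let

$$
D(s)=\det(sI-A_r),\qquad D_*(s)=\det(sI-A_p-B_pW_p^{\rm T}).
$$

*Lemma 3.1.* The following statements hold.

(i) We have $k_c\ne0$, and the relation

$$
\theta^{\rm T}\Psi(s)=-k_c\,p_\theta(s)/D(s) \tag{7}
$$

defines a linear bijection $\theta\mapsto p_\theta$ onto the real polynomials of degree at most $n-1$. Moreover, $p_{\theta_*}=D_*/\Lambda$.

(ii) If $p_\nu=\Pi$ is monic of degree $n-1$, then $\nu^{\rm T}\Phi=1-s\Pi/D$.

(iii) ${\rm Re}\,G>0$ on ${\rm Re}\,s\ge0$, and $H\triangleq\Phi/G$ is proper and stable. Up to decaying terms,

$$
z=\Phi*w,\qquad \varepsilon=G*w,\qquad z=H*\varepsilon. \tag{8}
$$

*Proof.* Let $b(s)={\rm adj}(sI-A_p)B_p$ and $D_p=\det(sI-A_p)+K_pb$. By controllability, the entries of $b$ form a basis of the polynomials of degree less than $n_p$. We have $D=sD_p+k_cE_pb$, so $D(0)\neq0$ gives $k_cE_pb(0)\neq0$. Multiplication by $sI-A_r$ verifies that

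$$
\Phi=\frac1D\begin{bmatrix}sb\\E_pb\end{bmatrix},\qquad \Psi=\frac1D\begin{bmatrix}k_cb\\-D_p\end{bmatrix}. \tag{9}
$$

Thus $p_\theta=\theta_cD_p/k_c-\theta_p^{\rm T}b$ for $\theta=[\theta_p^{\rm T},\theta_c]^{\rm T}$. Since $D_*=\det(sI-A_p)-W_p^{\rm T}b$, this gives (i). If $p_\nu=\Pi$, then $\nu_c=k_c$ and $\nu_p^{\rm T}b=D_p-\Pi$, which gives (ii).

From (3) and (5),

$$
\dot e_H=(A_r-\ell I)e_H+Bw,\qquad \frac d{dt}(\ell e-\eta z-\kappa e_H)=A_r(\ell e-\eta z-\kappa e_H). \tag{10}
$$

This gives the second relation in (8) for $\kappa>0$. For $\kappa=0$, it holds because $e-z$ is decaying. The Lyapunov equation yields

$$
2\,{\rm Re}\,G_0=\Phi^*\bigl(R+2({\rm Re}\,s)P\bigr)\Phi>0,\qquad {\rm Re}\,s\ge0.
$$

Hence ${\rm Re}\,G>0$ there. Since $sG(s)\to B^{\rm T}PB>0$, the function $H$ is proper and stable, and the last relation in (8) follows from the first two. $\square$

## 4. Band-Limited Commands with a Slow Beat

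In this section and the next, $n_p\ge2$. We first choose the carrier frequencies of the command.

*Definition 4.1.* A *carrier polynomial* is a real monic polynomial $\Pi$ of degree $n-1$ with simple imaginary roots $\pm j\omega_i$, $i=0,1,\dots$, where $\omega_0>0$ and $\omega_i\ge0$. A root at zero is counted once. It is *admissible* if

$$
{\rm Re}\,\frac{1-j\omega\Pi(j\omega)/D(j\omega)}{G(j\omega)}>0,\qquad\omega\in\mathbb R. \tag{11}
$$

Condition (11) involves neither the learning rate, nor the uncertainty, nor the actuator.

*Proposition 4.1.* For every nominal design with $n_p\ge2$, there exist a number $\eta_0$ and a carrier polynomial that is admissible whenever $\kappa=0$ or $\eta\ge\eta_0$. If $n_p=2$, then $\Pi=s^2+\omega_0^2$ has this property for all sufficiently small $\omega_0>0$, with the same $\eta_0$.

*Proof.* The polynomial $N=DG_0$ is Hurwitz of degree $n-1$, with positive coefficients. Let $N_2$ consist of its terms of degrees $n-2,n-4,\dots$, and let $n_2>0$ be the leading coefficient of $N_2$. By the Hermite–Biehler theorem, the even and odd parts of a Hurwitz polynomial have only simple imaginary roots. Define

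$$
s\Pi(s)=(s^2+\varpi^2)N_2(s)/n_2,
$$

where $\varpi=0$ if $n$ is even and $\varpi>0$ is small if $n$ is odd. Then $\Pi$ is a carrier polynomial, and $\Pi=s^2+\varpi^2$ for $n=3$.

Put $S=1-s\Pi/D$. On the imaginary axis, ${\rm Re}(N_2\bar N)=|N_2|^2\le|N|^2$. Therefore

$$
{\rm Re}\frac S{G_0}={\rm Re}\frac1{G_0}+(\omega^2-\varpi^2)\frac{|N_2|^2}{n_2|N|^2}\ \ge\ \frac{\lambda_{\min}(R)}{2|PB|^2}-\frac{\varpi^2}{n_2}>0
$$

for small $\varpi$. This settles $\kappa=0$. It also gives ${\rm Re}(S\bar G_0)\ge C_1/(1+\omega^2)$ for some $C_1>0$.

Now let $\ell\ge1$. Uniformly in $\omega$ and $\ell$,

$$
\overline{G_0(\ell+j\omega)}=\frac{B^{\rm T}PB\,(\ell+j\omega)+O(1)}{\ell^2+\omega^2}.
$$

The function $S$ is real, stable, and strictly proper, so $|S|^2$ and $|{\rm Re}\,S|$ are $O(1/(1+\omega^2))$. Since the roots of $\Pi$ sum to zero, $sS(s)\to-{\rm tr}A_r>0$. Thus ${\rm Re}(j\omega S)$ is bounded, and it is positive for large $|\omega|$. Using $\kappa\le\ell$, we obtain

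$$
\kappa\,{\rm Re}\bigl[S(j\omega)\overline{G_0(\ell+j\omega)}\bigr]\ge-\frac{C_2}{1+\omega^2}.
$$

The constants do not depend on $\kappa$, $\eta$, or small $\varpi$. By (6), ${\rm Re}(S\bar G)>0$ for $\eta\ge\eta_0\triangleq1+C_2/C_1$, which is (11). $\square$

Next, fix an amplitude $a>0$ and a sign $\varsigma=\pm1$, and let

$$
c_0(t)=a\Bigl[\cos\omega_0t+\tfrac12\cos\bigl(\omega_0t+\phi(t)\bigr)+\sum_{i\ge1}\cos\omega_it\Bigr]. \tag{12}
$$

We use two commands $c=k_0*c_0$, each with a beat rate $\beta$.

- *Slowing beat.* Here $\phi=\varsigma(1+t^2)^{1/3}$ and $\beta(t)=(1+t^2)^{-1/6}$. The kernel $k_0$ is a real, even Schwartz function. Its transform equals one near the roots of $\Pi$ and is supported in any prescribed bounded neighborhood of them.
- *Steady beat.* Here $\phi=\varsigma\beta t$ with a constant $\beta\in(0,1]$, and $k_0$ is the unit impulse.

Both commands are band-limited, and $\sup|c|$ is proportional to $a$. In both cases $|\dot\phi|\le\beta$ and $\ddot\phi=O(\beta^2)$.

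The first two terms in (12) equal $a\,{\rm Re}(e^{j\omega_0t}m)$, where $m=1+\frac12e^{j\phi}$. Let $\lambda=\dot m/m$. Then $\lambda=O(\beta)$ and $\dot\lambda=O(\beta^2)$, and direct computation gives

$$
\varsigma\,{\rm Im}(\bar\lambda\dot\lambda)=\frac{|\dot\phi|^3}{|2+e^{j\phi}|^2}\,{\rm Re}\frac2{2+e^{j\phi}}\ \ge\ \frac2{27}|\dot\phi|^3,\qquad t\ge0. \tag{13}
$$

*Lemma 4.1.* Let $k$ be a complex measure with finite absolute moments of all orders. For each fixed $\omega$,

$$
k*(e^{j\omega t}m)=e^{j\omega t}m\,\bigl[\hat k(j\omega)+\lambda\hat k'(j\omega)\bigr]+O(\beta^2). \tag{14}
$$

The same holds with $\bar m,\bar\lambda$ in place of $m,\lambda$. For the steady beat, the implied constant is independent of $\beta$.

*Proof.* We have $\ddot m=O(\beta^2)$ and $\beta^2(t-\tau)\le C(1+|\tau|)\beta^2(t)$. Hence

$$
|m(t-\tau)-m(t)+\tau\dot m(t)|\le C\tau^2(1+|\tau|)\beta^2(t).
$$

Integrating the expansion against $e^{-j\omega\tau}k(d\tau)$ gives (14). $\square$

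Finally, suppose that $\Delta(j\omega_i)\ne0$ for all $i$, and let $f=D_*/(\Lambda\Delta)$. There is a unique real polynomial of degree at most $n$ that interpolates $f$, with multiplicity, at the $n+1$ roots of $(s^2+\omega_0^2)\Pi(s)$. Write it as

$$
\chi\,s\Pi(s)+p_{\theta_0}(s),\qquad\chi\in\mathbb R,\quad\theta_0\in\mathbb R^n. \tag{15}
$$

We call $\chi$ the *curvature*. It is the divided difference of $f$ at these roots, and it vanishes for the ideal actuator $\Delta=1$.

For a delay, $1/\Delta=1+hs+O(h^2)$ uniformly on discs. Since $D_*$ is monic of degree $n-1$,

$$
\chi=h/\Lambda+O(h^2). \tag{16}
$$

For the lag $\Delta=1/(1+hs)$, we have $\chi=h/\Lambda$ exactly.

*Remark 4.1.* The following picture motivates the proof in the next section. With a constant envelope $m$, exact tracking imposes $n-1$ conditions on $\theta$ and leaves a line of suitable gains. With a slowly varying envelope, this line depends on the complex number $\lambda$. The gradient law follows the moving line by steps orthogonal to it. When $\lambda$ completes a loop, the line returns to its place, but $\theta$ has been displaced along it in proportion to $\chi$ and to the area of the loop. By (13), area accumulates at a rate of order $\beta^3$, while the effects that oppose the drift are of order $\beta^4$.

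## 5. Unbounded Drift from Every Initial Condition

We can now state the main result.

*Theorem 5.1.* Consider the uncertain system (1) with $n_p\ge2$, the actuator (2), the reference system (3), and the controller (4). Let $\Pi$ be admissible, let $\Delta(j\omega_i)\ne0$ for all $i$, and let $\chi\ne0$. Set $\varsigma=-{\rm sgn}\,\chi$, and fix any $a>0$ and any $\Gamma=\Gamma^{\rm T}>0$. Then the following statements hold.

(i) Under the slowing beat, $\theta$ is unbounded along every solution.

(ii) For every $M>0$, there is $\beta_0>0$ such that, under any steady beat with $\beta<\beta_0$, every solution satisfies $\limsup|\theta(t)|>M$ at the right end of its maximal interval.

*Proof.* Consider, under either command, a solution with $\limsup|\theta|\le M$. It exists for all $t\ge0$.

Constants $C$ may depend on $M$ and on the fixed data, but not on the solution or on the rate of the steady beat. Constants $C'$ may depend on these as well. No constant depends on $T$. We will prove that there is $\beta_1>0$, with the same dependence as $C$, such that

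$$
\int_0^T|\dot\phi|^3dt\le C\int_0^T\beta^4dt+C',\qquad T\ge0, \tag{17}
$$

provided that $\beta(t)\le\beta_1$ for all large $t$.

*Step 1: coercivity and boundedness.* Let $p_\nu=\Pi$ and $L=\nu^{\rm T}H$. By Lemma 3.1, $L$ is the stable function whose real part appears in (11), and $L(\infty)=-{\rm tr}A_r/B^{\rm T}PB>0$. Hence there are $c_1,\rho_0>0$ such that $L$ is analytic with ${\rm Re}\,L\ge c_1$ on ${\rm Re}\,s\ge-\rho_0$. Parseval's identity, applied to $e^{\rho t}\varepsilon(t)$ truncated to $[0,T]$, gives

$$
\int_0^Te^{2\rho t}\varepsilon\,(L*\varepsilon)\,dt\ge c_1\int_0^Te^{2\rho t}\varepsilon^2dt,\qquad0\le\rho\le\rho_0. \tag{18}
$$

By (4) and (8),

$$
\langle\nu,\dot\theta\rangle=\varepsilon\,(L*\varepsilon)+\varepsilon\,(\nu^{\rm T}r+\text{decaying}).
$$

Multiply by $e^{-2\rho_0(T-t)}$ and integrate over $[0,T]$. After an integration by parts, the left side has upper limit at most $C$ as $T\to\infty$. Since $|r|\le C$, (18) and Young's inequality give

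$$
\limsup_{T\to\infty}\int_{T-1}^T\varepsilon^2dt\le C.
$$

A bound of this type is preserved by convolution with a finite causal measure and by multiplication by $\theta$. It therefore holds in turn for $z$, $x$, $u$, $v$, and $w$. Since $\Phi$ and $G$ are stable and strictly proper, (8) now yields

$$
\limsup_{t\to\infty}\bigl(|x|+|z|+|\varepsilon|\bigr)\le C.
$$

In particular, $w$ and $\dot\theta$ are bounded.

Call a signal $F$ *negligible*, written $F\approx0$, if it is bounded and

$$
\|F\|_T\le C\bigl(\|\varepsilon\|_T+\|\beta^2\|_T\bigr)+C',\qquad T\ge0.
$$

Decaying signals, $z$, and $\dot\theta$ are negligible. Negligibility is preserved by two operations.

- Multiplication by a bounded signal whose modulus has upper limit at most $C$.
- Convolution with a fixed measure $k$, causal or not, with finite mass and finite first absolute moment. Here $F$ may have any bounded extension to $t<0$.

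For the second operation, the values of $F$ outside $[0,T]$ contribute at most $\sup|F|\cdot|k|(\{|\tau|\ge\min(t,T-t)\})$ at time $t$. The $L^2(0,T)$ norm of this function is bounded independently of $T$.

*Step 2: the gain solves an interpolation problem.* Extend $\theta$ by $\theta(0)$ to $t<0$. By (2) and (5),

$$
\theta_*^{\rm T}r-\Delta*(\theta^{\rm T}r)\approx w/\Lambda.
$$

For a fixed Schwartz kernel $k$, (5) also gives

$$
B(k*w)=\dot k*z-A_r(k*z)-k(t)z(0)\approx0.
$$

Consequently, with $k_1=k*\Delta$, we have $k_1*(\theta^{\rm T}r)\approx\theta_*^{\rm T}(k*r)$. Moreover,

$$
k_1*(\theta^{\rm T}r)-\theta^{\rm T}(k_1*r)=\int\bigl(\theta(t-\tau)-\theta(t)\bigr)^{\rm T}r(t-\tau)k_1(\tau)\,d\tau\approx0,
$$

because $\|\theta(\cdot-\tau)-\theta\|_T\le|\tau|\bigl(\|\dot\theta\|_T+|\tau|^{1/2}\sup|\dot\theta|\bigr)$. Therefore

$$
\theta^{\rm T}(k*\Delta*r)\approx\theta_*^{\rm T}(k*r). \tag{19}
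$$

For each $i$, choose $k$ with $\hat k=-D/(k_c\Delta)$ near $j\omega_i$ and $\hat k=0$ near all other roots of $\Pi$. Substitute $r=\Psi*k_0*c_0$ in (19), and use (7), Lemma 4.1, and $|m|\ge\frac12$. This gives

$$
\begin{aligned}
p_\theta(j\omega_i)&\approx f(j\omega_i),\qquad i\ge1,\\
p_\theta(j\omega_0)+\lambda p_\theta'(j\omega_0)&\approx f(j\omega_0)+\lambda f'(j\omega_0).
\end{aligned}\tag{20}
$$

*Step 3: the moving line.* With $\theta_0$ from (15), write

$$
\theta-\theta_0=\xi\nu+y,\qquad\langle\nu,y\rangle=0.
$$

Then $\dot\xi\approx0$. Put $g=\Pi'(j\omega_0)\ne0$ and $\mu=g\lambda$. By (15), the relations (20) become

$$
p_y(j\omega_i)\approx0\quad(i\ge1),\qquad p_y(j\omega_0)+\lambda p_y'(j\omega_0)\approx(j\omega_0\chi-\xi)\mu. \tag{21}
$$

A polynomial of degree at most $n-1$ that vanishes at all roots of $\Pi$ is a multiple of $\Pi$. Hence the values $p_y(j\omega_i)$ form a system of $n-1$ real coordinates on $\nu^\perp=\{y:\langle\nu,y\rangle=0\}$. Let $J:\mathbb C\to\nu^\perp$ be the injective real-linear map defined by

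$$
p_{J\zeta}(j\omega_0)=\zeta,\qquad p_{J\zeta}(j\omega_i)=0\quad(i\ge1).
$$

By (21), $y$ is $O(\beta)$ for large $t$, up to a negligible signal. Thus $\lambda y\approx0$, and the term $\lambda p_y'$ can be dropped from (21). It follows that

$$
y\approx\omega_0\chi\,J(j\mu)-\xi\,J\mu. \tag{22}
$$

Define $\tilde\nu(t)=\nu-J\mu(t)$. Its polynomial vanishes at $j\omega_i$ for $i\ge1$. At $j\omega_0$, it has value $-g\lambda$ and derivative $g+O(\beta)$. By (7) and Lemma 4.1, the terms of order $\beta$ in $\tilde\nu^{\rm T}r$ cancel, so that

$$
\tilde\nu^{\rm T}r=O(\beta^2). \tag{23}
$$

*Step 4: the area inequality.* The function $Z=\langle\tilde\nu,\theta-\theta_0\rangle$ is bounded. Since $J\dot\mu\in\nu^\perp$,

$$
\dot Z=\varepsilon\,\nu^{\rm T}z-\varepsilon\,z^{\rm T}J\mu+\varepsilon\,\tilde\nu^{\rm T}r-\langle J\dot\mu,y\rangle. \tag{24}
$$

Apply (8) and (18) to the first term. For the second, use $J\mu=O(\beta)$ and $\|z\|_T\le C\|\varepsilon\|_T+C'$. For the third, use (23). If $\beta_1$ is small enough, the integral of these three terms is at least

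$$
\tfrac12c_1\|\varepsilon\|_T^2-C\|\beta^2\|_T^2-C'. \tag{25}
$$

By (22) and $\dot\mu=O(\beta^2)$, the last term of (24) equals

$$
-\omega_0\chi\langle J\dot\mu,J(j\mu)\rangle+\frac12\frac d{dt}\bigl(\xi\langle J\mu,J\mu\rangle\bigr)+\beta^2F,\qquad F\approx0. \tag{26}
$$

The term $-\frac12\dot\xi\langle J\mu,J\mu\rangle$ has been included in $\beta^2F$. By Young's inequality,

$$
\int_0^T\beta^2|F|\,dt\le\tfrac14c_1\|\varepsilon\|_T^2+C\|\beta^2\|_T^2+C'.
$$

Now split the real bilinear form $(\zeta_1,\zeta_2)\mapsto\langle J\zeta_1,J(j\zeta_2)\rangle$ on $\mathbb C$ into its symmetric and antisymmetric parts. At $(\dot\mu,\mu)$, the symmetric part is the derivative of a bounded function. The antisymmetric part is $c_2\,{\rm Im}(\zeta_1\bar\zeta_2)$, and evaluation at $(j,1)$ gives

$$
c_2=\tfrac12\bigl(\langle J(1),J(1)\rangle+\langle J(j),J(j)\rangle\bigr)>0.
$$

Integrating (24) and using (25) and (26), we conclude that

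$$
\frac{c_1}4\|\varepsilon\|_T^2-c_2\omega_0|g|^2\chi\int_0^T{\rm Im}(\bar\lambda\dot\lambda)\,dt\le C\int_0^T\beta^4dt+C'. \tag{27}
$$

Since $\varsigma=-{\rm sgn}\,\chi$, (13) turns this into (17).

For the slowing beat, $\beta\to0$ and $\beta^4$ is integrable, whereas $|\dot\phi|^3\sim8/(27t)$ is not. Thus (17) fails for every $M$, which proves (i). For the steady beat with $\beta\le\beta_1$, divide (17) by $T$ and let $T\to\infty$. The result is $\beta^3\le C\beta^4$, which fails for small $\beta$. This proves (ii). $\square$

*Corollary 5.1.* Fix a nominal design with $n_p\ge2$, and let $\eta_0$ be as in Proposition 4.1. There is a band-limited command of arbitrarily small amplitude, chosen independently of $W_p$, $\Lambda$, $\Gamma$, $\kappa$, $\eta$, and the actuator, with the following property. For every $W_p$ there is $h_0>0$ such that, if $\kappa=0$ or $\eta\ge\eta_0$, and if

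$$
\Delta=e^{-hs}\ \text{ with }\ 0<h<h_0,\qquad\text{or}\qquad\Delta=\frac1{1+hs}\ \text{ with }\ h>0,
$$

then $\theta$ is unbounded for every $\Lambda>0$, every $\Gamma=\Gamma^{\rm T}>0$, and every initial condition. If $n_p=2$, the command can be chosen $\Omega$-band-limited for any prescribed $\Omega>0$.

*Proof.* Take $\Pi$ from Proposition 4.1 and the slowing beat with $\varsigma=-1$. By (16) and the sentence following it, $\chi>0$ in both cases. Now apply Theorem 5.1(i). $\square$

*Remark 5.1.* For small $\beta$, the steady beat has $n+1$ spectral lines, so $r$ is persistently exciting by (7). For small delays, ${\rm Re}(G\Delta)>0$ at all of these lines. There is no conflict with [4, 5], where the command is fixed before the learning rate and modeling error are taken small. Theorem 5.1(ii) shows that this order cannot be reversed: no fixed learning rate gives an ultimate bound that is uniform over these commands.

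*Remark 5.2.* Theorem 5.1 asserts that the weights are unbounded. It does not assert that $x$ is unbounded along every solution, and the drift may be slow. It makes no claim for gains at which no carrier polynomial is admissible. It is consistent with [1, Theorem 5.1], which assumes $\Delta=1$ and hence $\chi=0$.

## 6. Time-Delay Margin Guarantees for First-Order Plants

When $n_p=1$, a single tone of nonzero frequency determines both gains, and the preceding construction is unavailable. We now show that, for bounded initial conditions and small delays, no other band-limited command causes drift either.

*Theorem 6.1.* Consider (1)–(4) with $n_p=1$ and $\Delta=e^{-hs}$. Fix the nominal design, $W_p$, $\Lambda$, $\Gamma$, any $\kappa,\eta\ge0$, and any $\Omega,M>0$. Then there are $h_0,C>0$ such that

$$
\sup_{t\ge0}\bigl(|x|+|x_r|+|e_L|+|\theta|\bigr)\le C
$$

whenever the following conditions hold:

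- $0<h\le h_0$;
- $c$ is $\Omega$-band-limited and $\sup_{\mathbb R}|c|\le M$;
- $|x(0)|,|x_r(0)|,|\theta(0)|\le M$ and $e_L(0)=0$;
- $v_0$ is supported in $[0,h)$ and $|v_0|\le M$.

*Proof.* Constants depend only on the fixed data, and $h\le1$. In this proof, let $z=x-x_{ri}$, where $\dot x_{ri}=A_rx_{ri}+B_rc$ and $x_{ri}(0)=x_r(0)$. Then (5) still holds and $x_{ri}-r$ is decaying. By (10), $\ell e=\eta z+\kappa e_H$.

If $\kappa=0$, let $\zeta=z=e$ and $V_0=z^{\rm T}Pz$. Otherwise, let $\zeta=(z,e_H)$ and

$$
V_0=\ell^{-1}\bigl(\eta z^{\rm T}Pz+\kappa e_H^{\rm T}Pe_H\bigr)+\alpha(z-e_H)^{\rm T}P(z-e_H).
$$

The derivative of $z-e_H$ is $A_r(z-e_H)+\ell e_H$. Hence, for small $\alpha>0$, $V_0$ is positive definite in $\zeta$ and $\dot V_0\le2\varepsilon w-c_3|\zeta|^2$ with $c_3>0$.

Define $\theta_h$ by letting $p_{\theta_h}$ be the first-order Taylor polynomial of $p_{\theta_*}(s)e^{hs}$ at $s=0$. Since $p_{\theta_*}$ has degree one, $\theta_h=\theta_*+O(h)$. Put

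$$
\tilde\theta=\theta-\theta_h,\qquad y=\tilde\theta^{\rm T}x,\qquad d=w+\Lambda y,\qquad V=V_0+\Lambda\langle\tilde\theta,\tilde\theta\rangle.
$$

Then

$$
\dot V\le-c_3|\zeta|^2+2\varepsilon d, \tag{28}
$$

and, for $t\ge h$,

$$
d(t)/\Lambda=\theta_*^{\rm T}x(t)-\theta_h^{\rm T}x(t-h)+y(t)-y(t-h). \tag{29}
$$

Let $V_1\ge1$ be a uniform bound for $V(0)$. Suppose that $V$ first reaches $V_1+1$ at time $t_1$, and let $t_0$ be the last earlier time at which $V=V_1$. All of $x,\theta,\zeta,w,d$ are bounded by $C$ on $[0,t_1]$, and $|\dot\theta|\le C|\zeta|$ there. Write $\mathcal I=[t_0,t_1]$, let $\|\cdot\|$ be the norm of $L^2(\mathcal I)$, and set

$$
U=1+\|\zeta\|+\|d\|.
$$

*Step 1.* We claim that

$$
\|\tilde\theta^{\rm T}r^{(i)}\|\le CU,\qquad i=0,1,2. \tag{30}
$$

Choose a Schwartz kernel with $\hat k(s)=s^i$ near $j[-\Omega,\Omega]$, so that $k*r=r^{(i)}$. For this step, extend $\tilde\theta$ outside $\mathcal I$ by its endpoint values. As in the derivation of (19),

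$$
\|\tilde\theta^{\rm T}r^{(i)}-k*(\tilde\theta^{\rm T}r)\|\le C\|\dot\theta\|\le CU.
$$

The values of $\tilde\theta^{\rm T}r$ outside $\mathcal I$ contribute at most $C$ to $\|k*(\tilde\theta^{\rm T}r)\|$. On $\mathcal I$,

$$
\tilde\theta^{\rm T}r=(d-w)/\Lambda-\tilde\theta^{\rm T}(x-r),\qquad\|x-r\|\le CU.
$$

Finally, $Bw=\dot z-A_rz$ and an integration by parts give $\|k*(1_{\mathcal I}w)\|\le CU$. This proves (30).

*Step 2.* Let $q=-k_cD^{-1}*c$. This signal is band-limited, so its derivatives of each fixed order are bounded by a constant. Write $p_{\tilde\theta}=\vartheta_0+\vartheta_1s$. By (7),

$$
g_i\triangleq\tilde\theta^{\rm T}r^{(i)}=\vartheta_0q^{(i)}+\vartheta_1q^{(i+1)},
$$

and hence

$$
(\vartheta_0^2+\vartheta_1^2)\ddot q^2=\ddot q\,(\vartheta_1g_1+\vartheta_0g_2)-\frac{\vartheta_0\vartheta_1}2\frac d{dt}\bigl(\dot q^2+\ddot q^2\bigr). \tag{31}
$$

Since $V\ge1$ on $\mathcal I$, we have $1\le C(\vartheta_0^2+\vartheta_1^2+|\zeta|^2)$ there. Integrate (31), treating the last term by parts, and use (30). This gives

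$$
\|\ddot q\|^2\le CU\bigl(\|\ddot q\|+\|\dot q^2\|\bigr)+CU^2.
$$

The identity $\int_{\mathcal I}\dot q^4=[q\dot q^3]_{t_0}^{t_1}-3\int_{\mathcal I}q\dot q^2\ddot q$ shows that $\|\dot q^2\|\le C(1+\|\ddot q\|)$. Therefore

$$
\|\ddot q\|\le CU. \tag{32}
$$

*Step 3.* By (30) and (5), the norms of $y$, $w$, $\dot x-\dot r$, and $\dot y$ are, in turn, at most $CU$. Thus the terms in (29) that involve $y$ and $x-r$ have norm at most $ChU$ on $\mathcal I\cap[t_0+h,\infty)$.

The remaining term, $\theta_*^{\rm T}r(t)-\theta_h^{\rm T}r(t-h)$, is obtained from $q$ through the transfer function $p_{\theta_*}(s)-p_{\theta_h}(s)e^{-hs}$. This function is entire in $(h,s)$. It vanishes at $h=0$, and it vanishes to second order at $s=0$. Since $q$ is band-limited, the term equals $h\,k_h*\ddot q$, where $k_h$ ranges over a bounded set of Schwartz functions. By (32), its norm is at most $Ch(1+\|\ddot q\|)\le ChU$.

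The initial part of $\mathcal I$, of length at most $h$, contributes at most $C\sqrt h$ to $\|d\|$. Hence $\|d\|\le C\sqrt h+ChU$, and for small $h$,

$$
\|d\|\le C\sqrt h\,(1+\|\zeta\|).
$$

Integrating (28) over $\mathcal I$ now yields, for small $h$,

$$
1\le-c_3\|\zeta\|^2+C\sqrt h\,\|\zeta\|(1+\|\zeta\|)\le Ch.
$$

This is a contradiction if $h_0$ is small enough. Thus $V<V_1+1$ for all $t$, which bounds $x$, $e$, $x_r$, and $\theta$. The stable filter in (3) then bounds $e_L$. $\square$

*Remark 6.1.* Estimate (32) takes the place of persistent excitation. While $V\ge1$, the second derivative of the command response, which generates the modeling error, is controlled by the closed-loop errors themselves.

## 7. Extensions to Projection and Feedforward Architectures

The projection operator used in [1, Section 7] and [8, 9] keeps the weights bounded. It does not remove the drift.

*Corollary 7.1.* Under the hypotheses of Theorem 5.1(i), suppose that a projection operator confines the weights to a compact set. Then, along every solution, the projection alters the update law at arbitrarily late times, however large the set is.

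*Proof.* Otherwise $\theta$ is bounded and (4) holds for all large $t$. A finite initial interval affects only the constants $C'$ in the proof of Theorem 5.1, so (17) again gives a contradiction. $\square$

With a delay, all large gains are destabilizing.

*Proposition 7.1.* Let $\Delta=e^{-hs}$ with $h>0$. There is $M_h$ such that the loop (1), (2) with $u=-\theta^{\rm T}x$ and constant $|\theta|>M_h$ has a characteristic root in ${\rm Re}\,s>0$.

*Proof.* The characteristic function is $F_\theta(s)=sD_*(s)+\Lambda e^{-hs}Q_\theta(s)$, where $Q_\theta=D\theta^{\rm T}\Phi$. By (9), $Q_\theta$ has degree less than $n$ and is nonzero for $\theta\ne0$.

Suppose that $F_\theta$ has no zero in ${\rm Re}\,s>0$. Then $e^{-hs}F_\theta(-s)/F_\theta(s)$ is analytic and bounded on the closed right half-plane, since zeros on the imaginary axis cancel. Its modulus is one on that axis, and hence at most one in the half-plane.

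If this held along an unbounded sequence of gains, division by $|\theta|$ and passage to a limit would give a nonzero polynomial $Q$ with $|Q(-s)|\le e^{-hs}|Q(s)|$ for all $s>0$. This is impossible. $\square$

*Remark 7.1.* Consequently, under Theorem 5.1(i) with a delay, every solution visits gains with an unstable frozen loop at arbitrarily late times. The same is true with any projection that is inactive for $|\theta|\le M_h$, even if the initial estimate is exact. This gives a precise cost of the conservative uncertainty bounds discussed in [1].

*Remark 7.2.* Theorem 5.1 also covers the textbook scheme with an adaptive feedforward gain in place of the integrator. Let $n_p\ge2$, $\kappa=0$, $A_r=A_p-B_pK$, and $B=B_r=B_p$, and use the regressor $[x_p^{\rm T},c]^{\rm T}\in\mathbb R^n$.

Replace $\Phi$ and $\Psi$ by $[\Phi^{\rm T},0]^{\rm T}$ and $[\Phi^{\rm T},1]^{\rm T}$, and set $k_c=1$ in (7). Lemma 3.1(i) and (iii) remain valid, while (ii) becomes $\nu^{\rm T}\Phi=1-\Pi/D$. Thus $s\Pi$ is replaced by $\Pi$ in (11).

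Let $N_2$ be the part of $N$ with the parity of $n_p$. The first computation in Proposition 4.1 shows that $\Pi=(s^2+\omega_0^2)N_2/n_2$ is admissible for small $\omega_0>0$. The proof of Theorem 5.1 is unchanged.

## 8. Illustrative Example

Consider the nominal design for the wing rock model in [1, Section 8]:

$$
A_p=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B_p=\begin{bmatrix}0\\1\end{bmatrix},\quad E_p=[1,\,0],\quad K=[2,\,2,\,1],\quad R=I_3.
$$

Here $D=s^3+2s^2+2s+1$ and $G_0=(5s^2+7s+3)/(6D)$. For this design, no restriction on the gains is needed.

*Proposition 8.1.* The polynomial $\Pi=s^2+\omega_0^2$ is admissible for all $0<\omega_0\le1/\sqrt2$ and all $\kappa,\eta\ge0$.

*Proof.* Let $S=1-s\Pi/D$ and

$$
Y(s)=\frac5{6G_0(s)}=s+1+\frac{2-2s^2}{5s^2+7s+3}.
$$

By (6), it suffices to prove that ${\rm Re}[S(j\omega)Y(\ell+j\omega)]>0$ for all $\ell,\omega\ge0$.

On the imaginary axis, the last fraction has modulus $2(1+\omega^2)/\sqrt{9+19\omega^2+25\omega^4}\le\frac23$. By the maximum principle, this bound holds in the right half-plane. Thus ${\rm Re}\,Y\ge\frac13$ and $|{\rm Im}\,Y-\omega|\le\frac23$ at $\ell+j\omega$. Direct computation gives

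$$
(1+\omega^6)\,{\rm Re}(SY)=\bigl[1+2\omega^4-\omega_0^2\omega^2(2-\omega^2)\bigr]{\rm Re}\,Y+\omega(2\omega^2-1)(\omega^2-\omega_0^2)\,{\rm Im}\,Y.
$$

The bracket is at least $1-\omega^2+2\omega^4\ge\frac78$, so the first term is at least $\frac7{24}$. For $\omega\ge1/\sqrt2$, the second term is nonnegative. For $\omega<1/\sqrt2$, we have $\omega(1-2\omega^2)<0.28$, $|\omega^2-\omega_0^2|\le0.5$, and $|{\rm Im}\,Y|<1.4$. The second term then has modulus less than $0.2<\frac7{24}$. $\square$

Hence, with any linear uncertainty and any sufficiently small positive delay, the band-limited version of

$$
a\Bigl[\cos\omega_0t+\tfrac12\cos\bigl(\omega_0t-(1+t^2)^{1/3}\bigr)\Bigr]
$$

makes the weights unbounded from every initial condition. This holds for all $\gamma>0$ and $\kappa,\eta\ge0$, however small $a$ and $\omega_0$ are. It includes the tuning $(\gamma,\kappa,\eta)=(500,100,5)$ used in [1], when the projection is removed.

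The full wing rock model replaces $W_p^{\rm T}x_p$ in (1) by

$$
\delta_p(t,x_p)=\alpha_1\sin t+\alpha_2x_1+\alpha_3x_2+\alpha_4|x_1|x_2+\alpha_5|x_2|x_2+\alpha_6x_1^3,
$$

and uses $\sigma(x)=[1,x_1,x_2,|x_1|x_2,|x_2|x_2,x_1^3,x^{\rm T}]^{\rm T}$. In this case a single tone suffices.

*Proposition 8.2.* Consider the full wing rock model with $\alpha_4\ne0$, the reference system (3), and the controller $u=-Kx-\hat W^{\rm T}\sigma(x)$, $\dot{\hat W}=\gamma\sigma(x)\varepsilon$. Let $c=a\cos\omega_0t$ with $a>0$ and $0<\omega_0\le1/\sqrt2$, and let the input delay satisfy $0<h<\pi/\omega_0$. Then, for all $\gamma>0$ and $\kappa,\eta\ge0$, there is no solution with $(x,\hat W)$ bounded. This includes the disturbance-free case $\alpha_1=0$.

*Proof.* The relations (8) hold with $w=\Lambda v+\delta_p+Kx$, and (18) holds by Proposition 8.1. Let $\hat W_x$ denote the last three weights. Since $\nu^{\rm T}r=0$,

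$$
\nu^{\rm T}\dot{\hat W}_x=\gamma\,\varepsilon\,\nu^{\rm T}z.
$$

Along a bounded solution, (8) and (18) therefore give $\varepsilon,z\in L^2$. Their derivatives are bounded, so $\varepsilon$, $z$, and $\dot{\hat W}$ tend to zero.

Choose multiples $t_k\to\infty$ of $2\pi/\omega_0$ such that $\hat W(t_k)\to W_\infty$ and $t_k\to\psi$ modulo $2\pi$. Then $w(t_k+\cdot)$ converges locally uniformly. Its limit is zero, because $Bw=\dot z-A_rz$ and $z\to0$. With $r_p=[r_1,r_2]^{\rm T}$, this means that

$$
\Lambda\bigl[Kr+W_\infty^{\rm T}\sigma(r)\bigr](t-h)=\delta_p(t+\psi,r_p(t))+Kr(t).
$$

Here $r_1$ is a nonzero sinusoid and $r_2=\dot r_1$. Every term is continuously differentiable except $|r_1|r_2$, which has corners exactly at the zeros of $r_1$. Since $\alpha_4\ne0$, the right side has a corner at each such zero. The left side can have one there only if $\omega_0h$ is a multiple of $\pi$, which is excluded. $\square$

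## 9. Conclusion

We determined when limiting the frequency content of the command gives a projection-free adaptive controller a time-delay margin. For single-input linear plants, under the standard scheme or the frequency-limited scheme with a filter gain above a design-dependent threshold, the answer depends only on the plant order. First-order plants have a positive margin on bounded sets of initial conditions and of commands with a given bandwidth. For every higher order, one band-limited command makes the weights unbounded from every initial condition at every small positive delay. The cause is a geometric drift, which a smaller learning rate or a smaller command amplitude does not remove. Whether the same conclusion holds for gains without an admissible carrier polynomial remains open.

## References

[1] T. Yucelen, G. De La Torre, and E. N. Johnson, "Improving transient performance of adaptive control architectures using frequency-limited system error dynamics," arXiv:1309.6693, 2013.

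[2] C. E. Rohrs, L. Valavani, M. Athans, and G. Stein, "Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics," *IEEE Transactions on Automatic Control*, vol. 30, pp. 881–889, 1985.

[3] P. A. Ioannou and P. V. Kokotović, "Instability analysis and improvement of robustness of adaptive control," *Automatica*, vol. 20, pp. 583–594, 1984.

[4] P. Kokotović, B. Riedle, and L. Praly, "On a stability criterion for continuous slow adaptation," *Systems & Control Letters*, vol. 6, pp. 7–14, 1985.

[5] B. D. O. Anderson, R. R. Bitmead, C. R. Johnson, P. V. Kokotović, R. L. Kosut, I. M. Y. Mareels, L. Praly, and B. D. Riedle, *Stability of Adaptive Systems: Passivity and Averaging Analysis*. MIT Press, 1986.

[6] L.-C. Fu and S. Sastry, "Slow drift instability in model reference adaptive system: An averaging analysis," Memorandum UCB/ERL M86/25, University of California, Berkeley, 1986.

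[7] A. M. Annaswamy and A. L. Fradkov, "A historical perspective of adaptive control and learning," arXiv:2108.11336, 2021.

[8] H. S. Hussain, M. M. Matsutani, A. M. Annaswamy, and E. Lavretsky, "Adaptive control of scalar plants in the presence of unmodeled dynamics," arXiv:1302.0017, 2013.

[9] H. S. Hussain, Y. Yildiz, M. Matsutani, A. M. Annaswamy, and E. Lavretsky, "Computable delay margins for adaptive systems with state variables accessible," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

[10] T. E. Gibson, A. M. Annaswamy, and E. Lavretsky, "On adaptive control with closed-loop reference models: Transients, oscillations, and peaking," arXiv:1304.7278, 2013.

[11] K. S. Tsakalis, "Bursting scenaria in adaptive algorithms: Performance limitations and some remedies," *Kybernetika*, vol. 33, pp. 17–40, 1997.

[12] J. H. Hannay, "Angle variable holonomy in adiabatic excursion of an integrable Hamiltonian," *Journal of Physics A*, vol. 18, pp. 221–230, 1985.

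[13] R. W. Brockett, "On the rectification of vibratory motion," *Sensors and Actuators*, vol. 20, pp. 91–96, 1989.
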